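\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of Exponential Pattern Retrieval Capacity for Non-Binary Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider associative memories in which $n$ neurons, each with $Q$ integer levels, store patterns from a subspace of dimension $k=rn$. Salavati, Kumar and Shokrollahi proved that there are exponentially large pattern sets of this kind. Their proof multiplies message vectors by a generator matrix and tunes three auxiliary parameters to prevent overflow. We give a three-sentence proof that needs none of these. It yields $Q^{rn}$ patterns for every $Q\geq2$ and every rate $r$, which is the exact maximum.

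The theorem counts patterns and does not mention noise. We show separately that a recall guarantee also has a short proof. At every rate there is a sparse network with $2^{(1-o(1))rn}$ patterns of rank $k$ in which Majority-Voting corrects any $t=o(\sqrt n/\log n)$ errors of arbitrary magnitude.
\end{abstract}

\section{Introduction}\label{sec:intro}
An associative memory receives a damaged copy of a stored pattern and has to restore the original. A channel decoder does the same job, but the two have traditionally worked at very different scales. A Hopfield network on $n$ neurons recalls on the order of $n/\log n$ random patterns exactly \cite{hopfield,mceliece}, whereas a code of length $n$ can have exponentially many codewords.

Salavati, Kumar and Shokrollahi \cite{SKS}, building on \cite{KSS}, obtained exponential scaling by requiring the patterns to satisfy linear constraints. Their capacity theorem \cite[Sec.~VI]{SKS} says that, for $k=rn$ with $0<r<1$, some set of $a^{rn}$ patterns, with $a>1$ and entries in $\{0,\dots,Q-1\}$, has rank $k$.

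In this paper, we observe that the periodic patterns already prove this theorem, with the best possible base $a=Q$. One might suspect that so short a proof is possible only because the statement omits retrieval. We therefore also prove a version in which every pattern is recalled from adversarial noise by the algorithm of \cite{SKS}. The proof of the capacity theorem does not depend on this second part.

Section~\ref{sec:model} fixes the model and reviews earlier work. Section~\ref{sec:capacity} contains the whole proof of the capacity theorem. Section~\ref{sec:recall} adds the recall guarantee, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation and the Neural Model}\label{sec:model}
\subsection{The Model}
We use the model of \cite{SKS}. Fix $Q\geq2$ and put $\mc{Q}=\{0,\dots,Q-1\}$. A \emph{pattern} is a vector in $\mc{Q}^n$. A set of $C$ distinct patterns is identified with the $C\times n$ matrix $\mc{X}$ having them as rows, and ranks are taken over $\mb{R}$.

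The network is a weighted bipartite graph on $n$ pattern neurons and $m$ constraint neurons, described by a matrix $W\in\mb{R}^{m\times n}$. It \emph{memorizes} $\mc{X}$ if its rows are non-zero and $Wx=0$ for all $x\in\mc{X}$. As in \cite[Sec.~III-D]{SKS}, the rows need not span the whole orthogonal complement of $\mc{X}$.

\subsection{The Problem}
Let $k=rn$ be an integer, with $0<r<1$. The \emph{capacity problem} asks for an exponentially large $\mc{X}$ of rank $k$. The \emph{recall problem} asks in addition that the network recover each $x\in\mc{X}$ from a query $x+z\in\mc{Q}^n$, where the integer noise vector $z$ has at most $t$ non-zero entries. Such a query is said to have at most $t$ errors. Clipping an out-of-range query to $\mc{Q}^n$ creates no new errors, so nothing is lost by assuming that it lies in $\mc{Q}^n$.

\subsection{Related Works}
The proof in \cite{SKS} takes the patterns $uG$, where $u\in\{0,\dots,\upsilon-1\}^k$ and $G$ is a $k\times n$ matrix of rank $k$. The entries of $G$ lie in $\{0,\dots,\gamma-1\}$, and each column has at most $d^*$ non-zero entries. Bounding the entries of $uG$ gives $\upsilon^k$ patterns whenever
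\begin{equation}\label{eq:old}
Q-1\geq d^*(\gamma-1)(\upsilon-1).
\end{equation}
The same argument is used for multi-level and coupled networks \cite{multilevel,coupled}, and the theorem is restated in \cite{convolutional,noise}. We know of no shorter proof in the literature. Our pattern set belongs to this family, with $G$ made of repeated identity matrices. What we add is that this one set settles the theorem, can be verified directly, and cannot be improved. Repetition itself is an old device, used for Hopfield networks in \cite{FST}. The matching upper bound is the standard estimate for the intersection of a subspace with a cube, usually credited to Odlyzko \cite{odlyzko}; see also \cite{MW}.

For recall, \cite[App.~C]{SKS} guarantees the correction of two errors under the assumption that $W$ is an expander. Mazumdar and Rawat \cite{MR} combine expander decoding with dictionary learning, and sketch a first-moment count of the binary patterns of a random sparse network. Chaudhuri and Fiete \cite{CF} obtain exponential capacity with a linear number of errors, using constraint nodes that are themselves small networks. Both works tolerate more errors than we do, and both address learning. Our aim is brevity.

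The tools of Section~\ref{sec:recall} are classical. Lemma~\ref{lem:recall} is majority-logic decoding with orthogonal checks \cite{massey}, carried out over the integers. Lemma~\ref{lem:signs} combines the pigeonhole argument of Siegel's lemma \cite{siegel} with a reflection of the cube that turns an affine section into a linear one, as in \cite{MW}. The graph in Theorem~\ref{th:recall} is the polynomial incidence graph of \cite{KS,devore}.

\subsection{Solution Overview}
The overflow condition (\ref{eq:old}) is needed because the entries of $uG$ are sums. If neurons only copy one another, nothing can overflow, and the size and rank of the pattern set can be read off.

For recall at high rates, we choose the graph before the patterns. Many binary vectors must give the same input sums at the constraint neurons. Changing the signs of some columns of the weight matrix turns those vectors into memorized patterns and leaves the graph intact.

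\section{Pattern Retrieval Capacity}\label{sec:capacity}
The following is the capacity theorem of \cite{SKS}, with $a=Q$.

\begin{theorem}\label{th:main}
Let $Q\geq2$, and let $k=rn$ be an integer with $0<r<1$. There is a set $\mc{X}\subseteq\mc{Q}^n$ of $C=Q^{rn}$ patterns with $\rank(\mc{X})=k<n$.
\end{theorem}

\begin{proof}
Let $\mc{X}$ consist of all $x\in\mc{Q}^n$ that satisfy
\begin{equation}\label{eq:periodic}
x_{j+k}=x_j\qquad(1\leq j\leq n-k).
\end{equation}
The first $k$ entries are arbitrary and determine the rest, so $C=Q^k$. The first $k$ columns of $\mc{X}$ contain a $k\times k$ identity matrix and every other column repeats one of them, so the rank is $k$.
\end{proof}

The equations (\ref{eq:periodic}) also supply the network. They are $n-k$ linearly independent constraints, each with the two weights $+1$ and $-1$. Moreover, no other construction gives more patterns.

\begin{lemma}\label{lem:upper}
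A set $\mc{X}\subseteq\mc{Q}^n$ of rank $\ell$ has at most $Q^\ell$ patterns.
\end{lemma}

\begin{proof}
Choose $\ell$ columns that span the column space. Two rows that agree in these columns agree everywhere.
\end{proof}

As an example, take $n=400$ and $k=200$. The parameters chosen in \cite{SKS} give $2^{200}$ patterns with $Q=11$. Theorem~\ref{th:main} gives $11^{200}$ patterns on that alphabet, and $2^{200}$ already with $Q=2$.

\begin{rem}
Keep the $k$ rows that contain the identity matrix and delete any of the others. This gives a set of rank $k$ of every size $C$ with $k\leq C\leq Q^k$, and by Lemma~\ref{lem:upper} no other size is possible. In particular, every count $\upsilon^k$ allowed by (\ref{eq:old}) is attained.
\end{rem}

\section{Recall Phase}\label{sec:recall}
Size and rank alone do not imply error correction. For instance, at $r=1/2$ two periodic patterns can differ in just two entries. We now obtain size, rank and recall for one and the same network.

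\subsection{The Recall Algorithm}
All our weights lie in $\{0,\pm1\}$. Let $d_j$ be the degree of pattern neuron $j$. For such weights, one round of the Majority-Voting algorithm of \cite{SKS}, with threshold $\varphi=1/2$, acts on the current state $\hat x$ as follows.
\begin{enumerate}
\item Each constraint neuron $i$ outputs $y_i=-\sign((W\hat x)_i)$, where $\sign(0)=0$.
\item Each pattern neuron $j$ receives the votes $W_{ij}y_i$ from its $d_j$ neighbors. If more than $d_j/2$ votes are non-zero, it adds the sign of their sum to $\hat x_j$.
\end{enumerate}

\subsection{Performance Analysis}
\begin{definition}
Let $t\geq1$. A matrix $W\in\{0,\pm1\}^{m\times n}$ is \emph{$t$-separated} if every pattern neuron has degree at least $2t$ and any two pattern neurons have at most one common neighbor.
\end{definition}

\begin{lemma}\label{lem:recall}
Let $W$ be $t$-separated, and let $x\in\mc{Q}^n$ satisfy $Wx=0$. From any query with at most $t$ errors, Majority-Voting reaches $x$ within $Q-1$ rounds and stays there.
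\end{lemma}

\begin{proof}
Write the state as $x+z$, so that the input sums are $Wz$, and let $\mc{E}$ be the support of $z$.

A neuron $j\notin\mc{E}$ has at most $t\leq d_j/2$ neighbors adjacent to $\mc{E}$. Only these can send it non-zero votes, so it does not move.

A neuron $j\in\mc{E}$ has at most $t-1<d_j/2$ neighbors adjacent to $\mc{E}\setminus\{j\}$. Each of its other neighbors $i$ has input sum $W_{ij}z_j$ and votes $-\sign(z_j)$. These votes form a strict majority, so the neuron moves one step toward $x_j$.

Thus a round creates no error and lowers every non-zero $|z_j|$ by one. Initially $|z_j|\leq Q-1$, which gives the claim.
\end{proof}

At low rates this already applies to the set in Theorem~\ref{th:main}. Use one constraint $x_j-x_{j'}=0$ for each pair $j<j'$ with $j\equiv j'\pmod k$. If $r\leq1/(2t+1)$, every residue class has at least $2t+1$ members, so this network is $t$-separated. It therefore recalls all $Q^{rn}$ patterns from any $t$ errors.

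\begin{rem}
At higher rates, no set of $Q^k$ patterns of rank $k$ can be recalled from $t$ errors. In such a set, $k$ spanning columns take every value $u\in\mc{Q}^k$, and each entry of a pattern is a fixed linear form $\sum_i c_iu_i$. Unit vectors $u$ show that the $c_i$ are non-negative integers, and $u=(Q-1,\dots,Q-1)$ shows that $\sum_i c_i\leq1$. So each entry is zero or a copy of some $u_i$. Some $u_i$ then occupies at most $1/r$ entries, and two patterns are at Hamming distance at most $1/r$. Correcting $t$ errors requires distance $2t+1$.
\end{rem}

\subsection{Capacity with Guaranteed Recall}
To reach every rate, we give up some patterns. The next lemma finds a pattern set for a prescribed graph. Its patterns are binary, so they are valid for every $Q\geq2$.

\begin{lemma}\label{lem:signs}
Let $H\in\{0,1\}^{m\times n}$ have at most $p$ ones in each row, and suppose that $M=(p+1)^m\leq2^{n-k}$. Then negating suitable columns of $H$ gives a matrix $W$ that annihilates a set $\mc{X}\subseteq\{0,1\}^n$ of rank $k$ with $C\geq2^k/M$.
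\end{lemma}

\begin{proof}
On $\{0,1\}^n$ the vector $Hx$ takes at most $M$ values, so it is constant on a set $F$ with $|F|\geq2^n/M\geq2^k$. Likewise, the last $n-k$ entries are constant on a subset $F'\subseteq F$ with $|F'|\geq2^k/M$. Fix $v\in F'$ and put
\[
D=\mathrm{diag}(1-2v_j),\quad W=HD,\quad T(x)=D(x-v).
\]
The map $T$ complements the bits at which $v_j=1$, so it permutes $\{0,1\}^n$. Since $D^2=I$, every $x\in F$ satisfies
\[
W\,T(x)=H(x-v)=0.
\]

The vectors in $T(F')$ vanish in their last $n-k$ entries, so $T(F')$ has rank at most $k$. The set $T(F)$ has rank at least $k$, by Lemma~\ref{lem:upper} with $Q=2$. Starting from $T(F')$, add vectors of $T(F)$ one at a time until the rank equals $k$, and let $\mc{X}$ be the resulting set.
\end{proof}

\begin{theorem}\label{th:recall}
Fix $Q\geq2$ and $0<r<1$, and let $t=t(n)\geq1$ be an integer with $t=o(\sqrt n/\log n)$. For all large $n$ such that $k=rn$ is an integer, there are a set $\mc{X}\subseteq\mc{Q}^n$ of rank $k$ with
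\[
C\geq2^{\,rn-O(t\sqrt n\log n)}=2^{(1-o(1))rn}
\]
and a network with weights in $\{0,\pm1\}$ that memorizes it. Every pattern neuron has degree $2t$, and Majority-Voting recalls every pattern from any $t$ errors within $Q-1$ rounds.
\end{theorem}

\begin{proof}
Bertrand's postulate (for each integer $N\geq1$ there is a prime in $(N,2N]$) gives a prime $p$ with $\sqrt n\leq p\leq4\sqrt n$. For large $n$ we have $2t\leq p$. Since $p^2\geq n$, we can label the pattern neurons by distinct polynomials $f_j(s)=\alpha_j+\beta_js$ over $\mb{F}_p$. Label the constraint neurons by the pairs $(s,c)$ with $s\in\{0,\dots,2t-1\}$ and $c\in\mb{F}_p$. Join $j$ to $(s,c)$ when $f_j(s)=c$, discard isolated constraint neurons, and let $H$ be the incidence matrix.

Each pattern neuron has degree $2t$, and two of the polynomials agree at no more than one point. Hence $H$ is $t$-separated, and it remains so when columns are negated.

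There are at most $2tp$ rows. Each has at most $p$ ones, because $\beta_j$ and the equation $f_j(s)=c$ determine $\alpha_j$. Therefore
\[
\log_2M\leq2tp\log_2(p+1)=O(t\sqrt n\log n)=o(n),
\]
which is at most $n-k$ for large $n$. Lemma~\ref{lem:signs} now provides $W$ and $\mc{X}$, and Lemma~\ref{lem:recall} gives the recall guarantee.
\end{proof}

Taking $t=2$ gives the two-error guarantee of \cite[App.~C]{SKS} for an exponentially large pattern set, with no expansion hypothesis. For $Q=2$, Lemma~\ref{lem:upper} shows that the exponent in Theorem~\ref{th:recall} is asymptotically optimal.

\section{Conclusions and Future Works}\label{sec:conclusion}
The capacity theorem of \cite{SKS} follows from a single example, the patterns of period $k$, and that example has the largest possible size. At rates up to $1/(2t+1)$ the same patterns can be recalled from $t$ errors. At any rate, two pigeonhole steps and a change of signs give exponential capacity with guaranteed recall.

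Our networks are constructed rather than learned, and we make no claim that the iterative learning rule of \cite{SKS} finds them. The column signs in Lemma~\ref{lem:signs} come from an existence argument. It would be useful to find them efficiently, and to have an equally short proof of Theorem~\ref{th:recall} with the base $2$ replaced by $Q$.

\end{document}
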